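# How Much of the Sample Is in Its First Two Moments? Dimension Thresholds for Estimating Total Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural equation model with independent errors, $\mathcal G$-regression is the most efficient estimator of a total effect among those computed from the sample covariance. That theorem keeps the number of variables $p$ fixed. We ask what happens when the covariance matrix also covers many variables unrelated to the effect, and we find two thresholds. If $p=o(n)$ and the relevant errors have smooth densities, $\mathcal G$-regression stays efficient whatever the other variables are. This fails for every positive limit of $p/n$. If the unrelated variables are non-Gaussian and far outnumber the observations, the first two sample moments determine the individual observations, up to their order and a vanishing error. The moments then allow the same efficiency as the raw data, and they reveal causal directions that the population covariance does not identify. When all errors are smooth, $p/n\to\infty$ is necessary for full efficiency.

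**Keywords:** structural equation model, total effect, sample covariance, Fisher information, independent component analysis

## 1. Introduction

Consider $n$ observations from a linear structural equation model (SEM) with no hidden confounding, whose graph is known up to a maximally oriented partially directed acyclic graph (MPDAG) $\mathcal G$. Guo and Perković (2022) estimate any total effect identified from $\mathcal G$ by a sequence of least squares fits, which they call $\mathcal G$-regression. They prove it efficient among regular estimators based on the sample covariance, without assuming Gaussian errors.

The restriction to the sample covariance matters. With non-Gaussian errors, the raw data give smaller variances and identify more effects. One expects both gains to be lost when only two moments are kept.

But the covariance of which variables? A published covariance matrix may cover far more variables than a given question involves. Variables independent of that question are ancillary in the raw data, yet they can be informative in the covariance matrix. Let $x\in\mathbb R^n$ be a data column with $\|x\|^2=O_P(n)$. Let $z_1,\dots,z_m$ be further columns, independent of $x$, with iid standardized entries that have third moment $\mu_3$ and a finite sixth moment. Put $\hat\Sigma_{xj}=x^\top z_j/n$. Given $x$, the variable $\hat\Sigma_{xj}^3$ has mean $\mu_3n^{-3}\sum_ix_i^3$ and variance $O(\|x\|^6/n^6)$. Hence
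$$
\frac{n^2}{m}\sum_{j=1}^m\hat\Sigma_{xj}^3=\mu_3\,\frac1n\sum_{i=1}^nx_i^3+O_P\big(\sqrt{n/m}\big).
$$
When $\mu_3\ne0$ and $m\gg n$, the chance correlations with pure noise therefore disclose the skewness of $x$.

This paper determines the dimensions at which such information changes the conclusions about $\mathcal G$-regression.

**Efficiency.** The Fisher information in the first two moments is at most that of $n+Cp$ Gaussian observations (Theorem 5). So $\mathcal G$-regression is efficient when $p=o(n)$, and the linear term $Cp$ cannot be improved. When $p\gg n$, estimators based on the two moments can reach the efficiency bound of the raw data (Theorem 3).

**Completeness.** When $p\gg n$, two moments can suffice to estimate effects that are not identified from $\mathcal G$, such as the effect along a single undirected edge $A-Y$ (Corollary 10).

Section 2 discusses earlier work, and Section 3 states the main result. Section 4 proves the lower bounds. Section 5 reconstructs the sample from its moments, and Section 6 builds estimators from the reconstruction.

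## 2. Related work

Efficient covariate adjustment was characterized by Henckel, Perković and Maathuis (2022) and by Rotnitzky and Smucler (2020). Guo and Perković (2022) enlarge the comparison class to consistent, asymptotically linear functions of a sample covariance matrix of fixed size. Our class consists of all regular measurable functions of the sample mean and covariance, in growing dimension. In exchange, our lower bounds need smooth error densities, which theirs do not.

Bounding Fisher information by choosing a vector field is an idea of Ball, Barthe and Naor (2003), developed by Artstein et al. (2004). Bubeck and Ganguly (2018) use a projected vector field to compare log-concave Wishart matrices with Gaussian ones when $p^3\log^2n=o(n)$. We borrow their projection. The new step is to use a data-dependent *rotation*, which preserves all quadratic statistics exactly. For the information about a causal effect, this reaches $p=o(n)$.

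Our reconstruction is independent component analysis (ICA; Comon, 1994) with the roles of observations and variables exchanged. Auddy and Yuan (2023) show that the sample complexity of ICA is linear in the dimension, for iid samples with nonzero excess kurtosis and more than eight moments. We prove the version needed here, which allows a different unknown law for each variable. We must also recover the signs of the rows, and obtain root-$n$ efficiency from a reconstruction that is only consistent.

Barbier et al. (2024) study a related transition between universality and factorization for noisy Gram matrices, mainly by simulation and mean-field methods. Wang et al. (2009) recover discrete genetic records from published correlations. Neither concerns efficiency bounds for regression or causal parameters.

Shimizu et al. (2006) identify a linear non-Gaussian SEM from the full distribution. Identification from covariances, as in Peters and Bühlmann (2014), rests on restrictions on the population covariance. Corollary 10 uses no such restriction.

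## 3. Linear SEMs, total effects and $\mathcal G$-regression

### 3.1 The model

Let $\mathcal D$ be a directed acyclic graph (DAG) on a set $V$ of $p$ vertices. We write $X_v\in\mathbb R^n$ for the column of $n$ iid observations of variable $v$, so that
$$
X_v=X_{\mathrm{Pa}(v)}\gamma_v+\epsilon_v,\qquad v\in V. \tag{1}
$$
The errors are mutually independent, with mean zero and variances $\omega_v\in(0,\infty)$. Put $e_v=\epsilon_v/\sqrt{\omega_v}$ and $\Gamma=(\gamma_v)$, and let $\Sigma$ be the population covariance. Scalar functions act on vectors entrywise. The first two sample moments are
$$
T_n=(\mathbf 1^\top X,\;X^\top X).
$$

A vertex set is *ancestral* if it contains the parents of its members. Let $V_0$ be an ancestral set containing the treatments $A$ and the outcome $Y$. The target $\tau=\tau(\Gamma)$ is a fixed linear combination of the coordinates of the total effect $\tau_{AY}$. It is a polynomial in $(\gamma_v)_{v\in V_0}$.

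Suppose that $\mathcal D\in[\mathcal G]$ and that $\tau_{AY}$ is identified from $\mathcal G$ (Perković, 2020). Then $\mathcal G$-regression equals $\tau(\hat\Gamma)$, where $\hat\gamma_v$ is the least squares coefficient of $X_v$ on its parents in $\mathcal D$. To see this, recall that the vertices in a bucket of $\mathcal G$, meaning a connected component of its undirected part, have the same external parents. Their residuals are therefore all orthogonal to those parents. So the block coefficients implied by $\hat\Gamma$ are the bucketwise least squares coefficients (see Guo and Perković, 2022, Corollary 4 and Propositions 7 and 9).

**Definition 1.** The error at $v$ is *$M$-smooth* if the entries of $e_v$ have a positive, continuously differentiable density $f_v$, and the three functions
$$
x,\qquad \psi_v(x)=-\frac{f_v'(x)}{f_v(x)},\qquad u_v(x)=1-\frac1{f_v(x)}\int_x^\infty yf_v(y)\,dy
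$$
have eighth moments at most $M$ under $f_v$.

Examples are logistic laws, finite normal mixtures, and $t$ laws with more than 16 degrees of freedom. Write $J_v=\int\psi_v^2f_v$. Then $J_v\ge1$, with equality only for the normal law.

### 3.2 Three variances

In asymptotic statements the SEM on $V_0$ is fixed. The rest of the model may change with $n$, as long as $V_0$ stays ancestral.

An estimator $\hat\tau_n$ is *regular* if, for every $\Delta$ supported on the edges within $V_0$, the law of $\sqrt n\{\hat\tau_n-\tau(\Gamma+\Delta/\sqrt n)\}$ under $\Gamma+\Delta/\sqrt n$ has a limit that does not depend on $\Delta$. The variance of that limit is $\operatorname{avar}\hat\tau_n$. Define
$$
c_v=\omega_v\Big(\frac{\partial\tau}{\partial\gamma_v}\Big)^{\!\top}\Sigma_{\mathrm{Pa}(v)}^{-1}\frac{\partial\tau}{\partial\gamma_v},
\qquad
\sigma_{\mathcal G}^2=\sum_{v\in V_0}c_v,
\qquad
\sigma_{\rm raw}^2=\sum_{v\in V_0}\frac{c_v}{J_v}.
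$$
Here $\sigma_{\mathcal G}^2$ is the asymptotic variance of $\mathcal G$-regression, and $\sigma_{\rm raw}^2$ is the Cramér–Rao bound for the raw data. Their ratio can be arbitrarily large, for instance when the errors are well-separated normal mixtures. The quantity we study lies between them:
$$
\sigma_{\rm mom}^2=\inf\{\operatorname{avar}\hat\tau_n:\ \hat\tau_n\text{ is a regular, measurable function of }T_n\}.
$$
The competing estimators may be tuned to $\mathcal D$ and to the error laws.

### 3.3 Main result

Let $\varphi_j$ be the characteristic function of an entry of $e_j$. We measure non-Gaussianity by the Fourier distance (see Goudon, Junca and Toscani, 2002)
$$
\kappa_j=\sup_{t>0}\,t^{-3}\big|\varphi_j(t)-e^{-t^2/2}\big|,
$$
which vanishes only for the normal law.

**Assumption 2 (Many unrelated variables).** There is a known ancestral set $N$, disjoint from $V_0$, whose errors have symmetric laws. It contains vertices $j=1,\dots,m$ with known parent sets of size at most $d$, such that
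$$
\frac mn\to\infty,\qquad \frac dn\to0,\qquad \max_{j\le m}\mathbb E\,e_{j,1}^4\le M,\qquad \liminf_{n}\ \frac1m\sum_{j=1}^m\kappa_j>0 .
$$

These error laws may be unknown, discrete, and different from one another. The assumption makes $X_N$ independent of $X_{V_0}$.

**Theorem 3.** Let the errors in $V_0$ be $M$-smooth, let $\sigma_{\rm raw}^2<\sigma_{\mathcal G}^2$, and let $p/n\to\alpha\in[0,\infty]$.

(a) If $\alpha<\infty$, then $\sigma_{\rm mom}^{-2}\le(1+C\alpha)\,\sigma_{\mathcal G}^{-2}$, where $C$ depends only on $M$. In particular, $\sigma_{\rm mom}^2=\sigma_{\mathcal G}^2$ when $\alpha=0$.

(b) If $0<\alpha<\infty$, the vertices outside $V_0$ can be taken isolated, with error laws for which
$$
\sigma_{\rm mom}^{-2}\ \ge\ \sigma_{\mathcal G}^{-2}+\big(1-e^{-\alpha/e}\big)\big(\sigma_{\rm raw}^{-2}-\sigma_{\mathcal G}^{-2}\big).
$$

(c) If $\alpha<\infty$ and all errors in $V$ are $M$-smooth, then $\sigma_{\rm mom}^2>\sigma_{\rm raw}^2$.

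(d) Under Assumption 2, $\sigma_{\rm mom}^2=\sigma_{\rm raw}^2$.

Thus $\mathcal G$-regression is efficient for every choice of the other variables if and only if $\alpha=0$. When the other variables are, for example, independent logistic noise, the two moments are as efficient as the raw data if and only if $\alpha=\infty$.

Below, $C$ and $c$ denote positive constants that depend only on $M$.

## 4. Efficiency theory

### 4.1 The information in the moments

Assume that the errors in $V_0$ are $M$-smooth. Fix $\Delta$ supported on the edges within $V_0$, and define the matrix $H$ by
$$
\omega_b^{-1/2}X_{\mathrm{Pa}(b)}\Delta_b=\sum_aH_{ab}\,e_a .
$$
Then $H_{ab}\neq0$ only if $b\in V_0$ and $a$ is a proper ancestor of $b$. The quantity
$$
\|H\|_F^2=\sum_b\Delta_b^\top\Sigma_{\mathrm{Pa}(b)}\Delta_b/\omega_b
$$
is the information in direction $\Delta$ of one observation with Gaussian errors.

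Put $r_v(x)=\psi_v(x)-x$. Under $f_v$, each of $r_v(x)$, $xr_v(x)$ and $u_v(x)$ has mean zero. Differentiating $f_vu_v$ gives
$$
\psi_vu_v-u_v'=r_v. \tag{2}
$$

The conditional law of the other variables given $X_{V_0}$ does not depend on $\Delta$. The score of the sample is therefore $S=S_0+S_1$, where
$$
S_0=\sum_{a,b}H_{ab}\,e_a^\top e_b,\qquad S_1=\sum_{a,b}H_{ab}\,e_a^\top r_b(e_b).
$$
The term $S_0$ is a function of $T_n$, has variance $n\|H\|_F^2$, and is uncorrelated with $S_1$. So the Fisher information in $T_n$ is
$$
I_n(\Delta):=\operatorname{var}\mathbb E[S\mid T_n]=n\|H\|_F^2+\operatorname{var}\mathbb E[S_1\mid T_n]. \tag{3}
$$

**Lemma 4.** Let $\dot\tau$ be the derivative of $\tau$ in direction $\Delta$. Every regular function $\hat\tau_n$ of $T_n$ satisfies
$$
\dot\tau^2\le\operatorname{avar}\hat\tau_n\cdot\liminf_n I_n(\Delta)/n .
$$

**Proof.** Let $\xi_n=\sqrt n\{\hat\tau_n-\tau(\Gamma)\}$. Take a subsequence that attains the lower limit and along which $(\xi_n,S/\sqrt n)$ converges in law to some $(\xi,Z)$. The model on $V_0$ is locally asymptotically normal (van der Vaart, 1998, Theorem 7.2 and Lemma 7.6). For $g(x)=L\tanh(x/L)$, regularity and Le Cam's third lemma give
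$$
\mathbb E\,g(\xi+t\dot\tau)=\mathbb E\big[g(\xi)\exp(tZ-t^2\operatorname{var}Z/2)\big],\qquad t\in\mathbb R.
$$
Differentiate at $t=0$. Since $S/\sqrt n$ is bounded in $L^2$,
$$
\dot\tau\,\mathbb Eg'(\xi)=\mathbb E[g(\xi)Z]=\lim n^{-1/2}\,\mathbb E\big[g(\xi_n)\,\mathbb E(S\mid T_n)\big].
$$
Apply the Cauchy–Schwarz inequality, use $\operatorname{var}g(\xi)\le\operatorname{var}\xi$, and let $L\to\infty$. ∎

The next bound is non-asymptotic. It holds for any graph, any coefficients, and any ancestral set $V_0$, including $V_0=V$.

**Theorem 5.** If the errors in $V_0$ are $M$-smooth, then for all $n$, $p$ and $\Delta$,
$$
n\|H\|_F^2\ \le\ I_n(\Delta)\ \le\ (n+Cp)\,\|H\|_F^2 .
$$

### 4.2 Rotating the sample

By (3), we must show that $T_n$ says little about $S_1$. Rotations of $\mathbb R^n$ that fix $\mathbf 1$ leave $T_n$ unchanged. We construct an infinitesimal rotation whose score is close to $S_1$.

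**Lemma 6.** Let $R\supseteq V_0$ be a set of vertices with $M$-smooth errors, and suppose that $q:=p-|R|+1\le n/2$. There is a random variable $\Xi=S_1+\Xi_2+\Xi_3$ such that
$$
\mathbb E[\Xi\mid T_n]=0,\qquad \mathbb E[S_1\Xi_3]=0,
$$
$$
\mathbb E\,\Xi_2^2\le C(q+|V_0|)\|H\|_F^2,\qquad \mathbb E\,\Xi_3^2\le C|R|\,\|H\|_F^2 .
$$

**Proof.** Condition throughout on the errors outside $R$. Let $P$ be the projection onto the span of those errors and $\mathbf 1$, so that $\operatorname{rank}P\le q$. Put
$$
Q=I-P,\qquad \nu=\operatorname{tr}Q\ge n/2,\qquad \langle x,y\rangle=x^\top Qy .
$$
Let $E$ be the matrix with columns $e_c$, $c\in R$. Then $T_n$ is a function of $(PE,E^\top E)$.

We use two moment inequalities of Whittle (1960, Theorem 2). If $(x_i,y_i)$ are iid pairs with mean zero, then for $k\in\{4,8\}$ and any fixed vector $a$,
$$
\|a^\top x\|_{L^k}\le C\|a\|\,\|x_1\|_{L^k},\qquad
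\big\|\langle x,y\rangle-\nu\,\mathbb Ex_1y_1\big\|_{L^4}\le C\sqrt n\,\|x_1\|_{L^8}\|y_1\|_{L^8}. \tag{4}
$$
The second follows from his bound for quadratic forms by polarization.

*Step 1: the rotation.* Fix $(a,b)$ with $H_{ab}\ne0$. Abbreviate $x=e_a$, $y=e_b$, $\psi_c=\psi_c(e_c)$ and $r_c=r_c(e_c)$. Define
$$
U_i=x_i\,u_b(y_i),\qquad U_i'=x_i\,u_b'(y_i),\qquad K=\nu^{-1}Q\,(Uy^\top-yU^\top)\,Q .
$$
Since $PK=0$ and $K^\top=-K$, the statistic $(PE,E^\top E)$ has derivative zero along the vector field $E\mapsto KE$. Put
$$
\Xi_{ab}=\sum_{c\in R}\delta_c,\qquad \delta_c=\psi_c^\top Ke_c-\operatorname{div}_{e_c}(Ke_c).
$$
If $F$ is smooth with compact support, so is $E\mapsto F(PE,E^\top E)$. Integration by parts then gives $\mathbb E[F\,\Xi_{ab}]=0$. The bounds below show that $\Xi_{ab}\in L^2$, and therefore
$$
\mathbb E[\Xi_{ab}\mid PE,E^\top E]=0 .
$$
Since $e_c^\top Ke_c=0$, we may replace $\psi_c$ by $r_c$ in $\delta_c$.

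*Step 2: the term $c=b$.* We have $\nu Ky=\langle y,y\rangle QU-\langle U,y\rangle Qy$. Differentiating in $y$ gives
$$
\nu\delta_b=\langle y,y\rangle\Big\{\langle r_b,U\rangle-\sum_iQ_{ii}U_i'\Big\}+(\nu-1)\langle U,y\rangle-\langle r_b,y\rangle\langle U,y\rangle+\sum_iU_i'(Qy)_i^2 .
$$
By (2), $\|U_i'\|_{L^4}\le C$. By (4), each of
$$
\langle y,y\rangle-\nu,\qquad \langle r_b,U\rangle,\qquad \sum_iQ_{ii}U_i',\qquad \langle U,y\rangle,\qquad \langle r_b,y\rangle
$$
has $L^4$ norm at most $C\sqrt n$. The last sum in $\nu\delta_b$ has $L^2$ norm at most $Cn$, because $\|(Qy)_i\|_{L^8}\le C$. Hence $\delta_b$ is within $C$ in $L^2$ of
$$
\langle\psi_b,U\rangle-\sum_iQ_{ii}U_i'=x^\top r_b-\eta_{ab},
$$
where, by (2),
$$
\eta_{ab}=\sum_iP_{ii}\,x_ir_{b,i}+\sum_{i\ne l}P_{il}\,\psi_{b,i}U_l .
$$
Expanding the squares gives $\mathbb E\eta_{ab}^2\le C\|P\|_F^2\le Cq$. Averaging $\eta_{ab}$ over $x$ alone, or over $y$ alone, gives zero.

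*Step 3: the term $c=a$.* Differentiating in $x$ gives
$$
\nu\delta_a=\langle x,y\rangle\Big\{\langle r_a,U\rangle-\sum_iQ_{ii}u_b(y_i)\Big\}-\langle r_a,y\rangle\langle U,x\rangle+\sum_iu_b(y_i)(Qx)_i(Qy)_i .
$$
Every factor in the first two products has mean zero. The same estimates give $\|\delta_a\|_{L^2}\le C$.

*Step 4: the other terms.* For $c\notin\{a,b\}$ the divergence is $\operatorname{tr}K=0$. So $\delta_c$ equals
$$
\zeta_{abc}:=r_c^\top Ke_c=\nu^{-1}\big\{\langle r_c,U\rangle\langle y,e_c\rangle-\langle r_c,y\rangle\langle U,e_c\rangle\big\},
$$
and $\|\zeta_{abc}\|_{L^2}\le C$ by (4). Averaging $\zeta_{abc}$ over any one of its three columns gives zero:

- over $e_c$, because $\mathbb E[e_cr_c^\top]=0$;
- over $x$, because $K$ is linear in $x$;
- over $y$, because $\mathbb E[Uy^\top\mid x]$ is diagonal, so that $\mathbb E[K\mid x]=0$.

*Step 5: summation.* We have shown that
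$$
\Xi_{ab}=e_a^\top r_b-\eta_{ab}+\rho_{ab}+\sum_{c\in R\setminus\{a,b\}}\zeta_{abc},
$$
where $\rho_{ab}$ is a function of $(e_a,e_b)$ with $\|\rho_{ab}\|_{L^2}\le C$. It has mean zero because all the other terms do. Set
$$
\Xi=\sum H_{ab}\Xi_{ab},\qquad \Xi_2=\sum H_{ab}(\rho_{ab}-\eta_{ab}),\qquad \Xi_3=\sum H_{ab}\zeta_{abc}.
$$
The $\eta_{ab}$ that occur are mutually orthogonal. Each $\rho_{ab}$ is uncorrelated with all but at most $4|V_0|$ of the $\rho_{a'b'}$. This bounds $\mathbb E\,\Xi_2^2$.

By Step 4, two terms $\zeta$ are orthogonal unless they involve the same three columns, and each triple occurs at most six times. This bounds $\mathbb E\,\Xi_3^2$. Finally, each $\zeta_{abc}$ is orthogonal to every function of two columns, and hence to $S_1$. ∎

### 4.3 The lower bounds

**Proof of Theorem 5.** The left inequality follows from (3). If $p>n/2$, the right one follows from
$$
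I_n(\Delta)\le\mathbb ES^2\le n\max_{b\in V_0}J_b\,\|H\|_F^2 .
$$
Otherwise, apply Lemma 6 with $R=V_0$. Then $\mathbb E[S_1\mid T_n]=-\mathbb E[\Xi_2+\Xi_3\mid T_n]$ has variance at most $Cp\|H\|_F^2$. ∎

**Proof of Theorem 3(a).** Take $\Delta_v=\omega_v\Sigma_{\mathrm{Pa}(v)}^{-1}\partial\tau/\partial\gamma_v$. Then $\dot\tau=\|H\|_F^2=\sigma_{\mathcal G}^2$. Combine Lemma 4 with Theorem 5. ∎

**Proof of Theorem 3(c).** Divide the preceding $\Delta_v$ by $J_v$. Then $\dot\tau=\mathbb ES^2/n=\sigma_{\rm raw}^2$, and $\mathbb ES_1^2=n\beta$ with
$$
\beta=\sum_vc_v(J_v-1)/J_v^2>0 .
$$
Apply Lemma 6 with $R=V$, so that $q=1$. Since $V_0$ is fixed and $p=O(n)$, we get $\mathbb E[S_1\Xi]=n\beta+O(\sqrt n)$ and $\mathbb E\,\Xi^2=O(n)$. As $\Xi$ is orthogonal to all functions of $T_n$,
$$
n\sigma_{\rm raw}^2-I_n(\Delta)=\mathbb E\big(S_1-\mathbb E[S_1\mid T_n]\big)^2\ \ge\ \frac{(\mathbb E[S_1\Xi])^2}{\mathbb E\,\Xi^2}.
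$$
For large $n$, the right side is at least a positive multiple of $n$. Lemma 4 finishes the proof. ∎

## 5. Reconstructing the sample from its moments

This section needs no smoothness.

**Theorem 7.** Under Assumption 2, there is a function $\tilde X$ of $T_n$, defined without knowledge of any coefficient or error law, with the following property. With probability tending to one, $\tilde X=WX_{V_0}$, where $W$ is an orthogonal matrix independent of $X_{V_0}$ and
$$
\min_\Pi\|W-\Pi\|_F^2=o_P(n).
$$
The minimum is over permutation matrices. Consequently, $\min_\Pi n^{-1}\|\tilde X-\Pi X_{V_0}\|_F^2\to0$ in probability.

We repeatedly use the following identity. If $x$ has iid centered entries and is independent of the matrix $B$, then
$$
\mathbb E\big[\|Bx\|^2\mid B\big]=\|B\|_F^2\,\operatorname{var}x_1 . \tag{5}
$$

### 5.1 The construction

First, $X_N$ has rank $n$ with probability tending to one. Indeed, its column space contains $e_1,\dots,e_m$. For a unit vector $a$, the Cauchy–Schwarz inequality gives
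$$
\mathbb P(a^\top e_j\ne0)\ \ge\ 1/\mathbb E(a^\top e_j)^4\ \ge\ 1/\max(3,M).
$$
So each $e_j$ raises the rank with at least this probability until the rank is $n$, and $m/n\to\infty$. We work on the event of full rank, which depends only on $X_N^\top X_N$.

Choose a matrix $X^\circ$ with $n$ rows and $X^{\circ\top}X^\circ=X_N^\top X_N$, as a measurable function of $X_N^\top X_N$. Then $X^\circ=OX_N$ for a unique orthogonal matrix $O$, which is a function of $X_N$. We do not know $O$. However, $X^{\circ\top}(Oy)=X_N^\top y$ for every $y$, so $T_n$ determines both $O\mathbf 1$ and $OX_{V_0}$.

For $j\le m$, let $\hat e_j$ be the least squares residual of $X_j$ on its parents, rescaled to length $\sqrt n$ unless it is zero. The vector $O\hat e_j$ can be computed from $X^\circ$. Put
$$
\delta=\frac nm+\frac{d+1}n,\qquad s=\frac1{\log(1/\delta)},\qquad
h(x)=\max_{s\le t\le1/s}t^{-3}\Big|\frac1n\sum_i\cos(tx_i)-e^{-t^2/2}\Big| .
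$$
Then $s\to0$, and $\delta$ tends to zero faster than every power of $s$.

Let $\hat\Theta$ maximize $\sum_jh(\Theta O\hat e_j)$ over orthogonal matrices $\Theta$, chosen as a measurable function of $X^\circ$. This is the rotation that makes the residuals look least Gaussian. With $\operatorname{sign}0=1$, define
$$
W_1=\hat\Theta O,\qquad W=\operatorname{diag}\{\operatorname{sign}(W_1\mathbf 1)\}\,W_1,\qquad \tilde X=WX_{V_0}.
$$
Then $\tilde X$ is a function of $T_n$. The matrix $W$ is a function of $X_N$, so it is independent of $X_{V_0}$.

### 5.2 A uniform law of large numbers

Let $\vartheta$ consist of an orthogonal matrix $\Theta$, frequencies $t_j\in[s,1/s]$ and signs $\chi_j\in\{\pm1\}$ for $j\le m$. For an $n\times m$ matrix $z$ with columns $z_j$, put
$$
F_\vartheta(z)=\frac1m\sum_j\chi_jt_j^{-3}\Big\{\frac1n\sum_i\cos\big(t_j(\Theta z_j)_i\big)-e^{-t_j^2/2}\Big\}.
$$
The maximum of $F_\vartheta(z)$ over the frequencies and signs is $m^{-1}\sum_jh(\Theta z_j)$. Write $Z=(e_j)_{j\le m}$ and $\hat Z=(\hat e_j)_{j\le m}$.

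**Lemma 8.** $\ \sup_\vartheta\big|F_\vartheta(\hat Z)-\mathbb EF_\vartheta(Z)\big|=O_P(s)$.

**Proof.** Every $F_\vartheta$ is Lipschitz in the Frobenius norm, with constant $s^{-2}(nm)^{-1/2}$.

*Reduction to bounded entries.* Let $P_j$ be the projection onto the parent columns of $j$, which are independent of $e_j$. Then
$$
\|\hat e_j-e_j\|\le2\|P_je_j\|+\big|\|e_j\|-\sqrt n\big|,
$$
so $\mathbb E\|\hat e_j-e_j\|^2\le C(d+1)$. Let $\bar Z$ be $Z$ with its entries clipped to $[-s^{-3},s^{-3}]$. Then $\mathbb E\|Z-\bar Z\|_F^2\le Ms^6nm$. Replacing both $\hat Z$ and $Z$ by $\bar Z$ therefore changes the supremum by $O_P(s)$.

*Concentration for fixed $\vartheta$.* We use the inequality of Talagrand (1996). If the coordinates of a random vector are independent and bounded by $B$, and $g$ is convex and $L$-Lipschitz on the cube, then
$$
\mathbb P(|g-\mathbb Eg|>t)\le C\exp\{-ct^2/(BL)^2\}.
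$$
The Hessian of $F_\vartheta$ has operator norm at most $1/(snm)$. So $F_\vartheta$ is the difference of the two convex functions
$$
F_\vartheta(z)+\frac{\|z\|_F^2}{2snm}\qquad\text{and}\qquad\frac{\|z\|_F^2}{2snm}.
$$
On the cube, both have Lipschitz constant at most $2s^{-4}(nm)^{-1/2}$. Hence
$$
\mathbb P\big(|F_\vartheta(\bar Z)-\mathbb EF_\vartheta(\bar Z)|>s\big)\le C\exp(-cs^{16}nm).
$$

*Union bound.* On the cube, $F_\vartheta$ is $Cs^{-6}$-Lipschitz in $\Theta$ for the operator norm, and in $(t_j)$ for the maximum norm. It therefore suffices to consider an $s^7$-net together with all sign vectors. There is such a set whose size has logarithm at most
$$
C(n^2+m)\log(1/s)\ \le\ C\delta\,nm\log(1/s)=o(s^{16}nm).
$$
Also $s^{16}nm\to\infty$, since $n\ge1/\delta$. The union bound completes the proof. ∎

### 5.3 Proof of Theorem 7

*Step 1: $W_1$ is close to a signed permutation.* The rows of an orthogonal matrix $\Theta$ are unit vectors. Telescoping a product gives
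$$
\big|\mathbb E\cos\big(t(\Theta e_j)_i\big)-e^{-t^2/2}\big|
=\Big|\prod_l\varphi_j(\Theta_{il}t)-\prod_le^{-\Theta_{il}^2t^2/2}\Big|
\le\kappa_jt^3\sum_l|\Theta_{il}|^3 .
$$
With $\bar\kappa=m^{-1}\sum_j\kappa_j$, it follows that
$$
\mathbb EF_\vartheta(Z)\le\frac{\bar\kappa}n\sum_{i,l}|\Theta_{il}|^3 .
$$

By symmetry and the fourth moment bound, $t^{-3}|\varphi_j(t)-e^{-t^2/2}|\le Cs$ whenever $t\notin[s,1/s]$. So for $\Theta=I$, some choice of frequencies and signs has $\mathbb EF_\vartheta(Z)\ge\bar\kappa-Cs$.

Now $W_1$ maximizes $\sum_jh(\Theta\hat e_j)$ over $\Theta$. Comparing it with $\Theta=I$ and using Lemma 8, we obtain
$$
\bar\kappa-O_P(s)\ \le\ \frac{\bar\kappa}n\sum_{i,l}|(W_1)_{il}|^3\ \le\ \frac{\bar\kappa}n\sum_ia_i,
\qquad a_i:=\max_l|(W_1)_{il}| .
$$
Thus $\sum_i(1-a_i)=o_P(n)$.

The rows with $a_i>1/\sqrt2$ attain their maxima in distinct columns. Each is at squared distance $2(1-a_i)$ from the corresponding signed coordinate vector. Complete these vectors to a signed permutation matrix $\Pi_1$. Every remaining row contributes at most $4\le16(1-a_i)$ to the squared distance. Hence $\|W_1-\Pi_1\|_F^2=o_P(n)$.

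*Step 2: the signs.* A Frobenius bound alone does not control $(W_1-\Pi_1)\mathbf 1$, so we use the symmetry of the errors in $N$. Let $D$ be a diagonal matrix of independent uniform signs, independent of the data. Then $DX_N$ has the same law and the same Gram matrix as $X_N$. Replacing $X_N$ by $DX_N$ replaces $W_1$ by $W_1D$. So $W_1D$ has the law of $W_1$, and $W$ has the law of
$$
W'=\operatorname{diag}\{\operatorname{sign}(W_1D\mathbf 1)\}\,W_1D .
$$

By (5), $\|W_1D\mathbf 1-\Pi_1D\mathbf 1\|^2=o_P(n)$. The entries of $\Pi_1D\mathbf 1$ are $\pm1$, so they agree with $\operatorname{sign}(W_1D\mathbf 1)$ in all but $o_P(n)$ places. Therefore
$$
\big\|W'-\operatorname{diag}(\Pi_1D\mathbf 1)\,\Pi_1D\big\|_F^2=o_P(n).
$$
The matrix subtracted here is a permutation matrix. This proves the claim about $W$, and (5) gives the claim about $\tilde X$. ∎

## 6. Estimation from the reconstructed sample

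Theorem 7 does not give root-$n$ accuracy. None is needed, because $W$ acts on each column separately and so keeps each error independent of the parents it is regressed on.

For each $v\in V_0$ that has parents, choose a smooth, compactly supported function $g_v$ with $b_v:=\mathbb Eg_v'(\epsilon_{v,1})\ne0$. Put $\mu_v=\mathbb Eg_v(\epsilon_{v,1})$ and $\tilde\epsilon_v=\tilde X_v-\tilde X_{\mathrm{Pa}(v)}\hat\gamma_v$. Let $\hat\mu_v$ and $\hat b_v$ be the averages of the entries of $g_v(\tilde\epsilon_v)$ and $g_v'(\tilde\epsilon_v)$. We apply a one-step estimator in the manner of Bickel (1975):
$$
\tilde\gamma_v=\hat\gamma_v+\hat b_v^{-1}\big(\tilde X_{\mathrm{Pa}(v)}^\top\tilde X_{\mathrm{Pa}(v)}\big)^{-1}\tilde X_{\mathrm{Pa}(v)}^\top\{g_v(\tilde\epsilon_v)-\hat\mu_v\mathbf 1\}. \tag{6}
$$

**Proposition 9.** Let the errors in $V_0$ be $M$-smooth, and let $\tilde X$ satisfy the conclusion of Theorem 7. Then $\tau(\tilde\Gamma)$ is regular and asymptotically normal, with asymptotic variance
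$$
\sum_vc_v\,\frac{\operatorname{var}g_v(\epsilon_{v,1})}{\omega_vb_v^2}. \tag{7}
$$
The infimum of (7) over the functions $g_v$ is $\sigma_{\rm raw}^2$.

**Proof.** The permutation nearest to $W$ is independent of $X_{V_0}$. After relabelling the observations, we may therefore assume that $\|W-I\|_F^2=o_P(n)$. Fix $v$, drop the subscript, and write $X$ for $X_{\mathrm{Pa}(v)}$ and $g_0$ for $g-\mu$. By (5),
$$
\|WX-X\|_F^2+\|W\epsilon-\epsilon\|^2+\|Wg_0(\epsilon)-g_0(\epsilon)\|^2=o_P(n). \tag{8}
$$

We have $\tilde\epsilon=W\epsilon-WX(\hat\gamma-\gamma)$ and $\hat\gamma-\gamma=O_P(n^{-1/2})$. Since $g$ and $g'$ are Lipschitz, (8) gives $\hat\mu\to\mu$ and $\hat b\to b$ in probability. Also $X^\top W^\top\mathbf 1=O_P(\sqrt n)$ by (5). The mean value theorem now yields
$$
(WX)^\top\{g(\tilde\epsilon)-\hat\mu\mathbf 1\}
=(WX)^\top g_0(W\epsilon)-(WX)^\top\operatorname{diag}\{g'(\xi)\}\,WX(\hat\gamma-\gamma)+o_P(\sqrt n),
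$$
for a vector $\xi$ with $\|\xi-\epsilon\|^2=o_P(n)$. By (8), the boundedness of $g'$ and $g''$, and the finite fourth moments of $X$, the matrix in the second term is $nb\,\Sigma_{\mathrm{Pa}(v)}+o_P(n)$.

For the first term, write
$$
(WX)^\top g_0(W\epsilon)-X^\top g_0(\epsilon)=X^\top W^\top\{g_0(W\epsilon)-Wg_0(\epsilon)\}.
$$
The vector in braces has squared norm $o_P(n)$ by (8). Since $X$ is independent of $(W,\epsilon)$, identity (5) shows that the right side is $o_P(\sqrt n)$. Substituting in (6),
$$
\tilde\gamma_v-\gamma_v=\frac1{nb_v}\Sigma_{\mathrm{Pa}(v)}^{-1}X_{\mathrm{Pa}(v)}^\top\{g_v(\epsilon_v)-\mu_v\mathbf 1\}+o_P(n^{-1/2}).
$$

The leading terms for different vertices are uncorrelated, as one sees by averaging over the error of the later vertex. The delta method gives (7).

Integration by parts gives $\mathbb E[g_v(\epsilon_{v,1})\psi_v(e_{v,1})]=\sqrt{\omega_v}\,b_v$. So the leading term has covariance $\Delta_v$ with the score $S$, and Le Cam's third lemma gives regularity.

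Finally, let $g_v(\sqrt{\omega_v}\,\cdot)$ tend to $\psi_v$ in $L^2(f_v)$. The fraction in (7) then tends to $J_v/J_v^2=1/J_v$. ∎

**Proof of Theorem 3(d).** Theorem 7 and Proposition 9 give $\sigma_{\rm mom}^2\le\sigma_{\rm raw}^2$. For the reverse inequality, use Lemma 4 with $I_n(\Delta)\le\mathbb ES^2$ and the direction $\Delta$ from part (c). ∎

**Proof of Theorem 3(b).** Let each variable outside $V_0$ equal $1$ or $-1$ with probability $1/(2n)$ each, and $0$ otherwise. Then $X_j^\top X_j$ counts the nonzero entries of $X_j$. When this count is one, $(\mathbf 1^\top X_j)\,X_j^\top X_{V_0}$ is a row of $X_{V_0}$. The products $X_j^\top X_l$ show which of these rows coincide.

A given column discloses a given row with probability $n^{-1}(1-1/n)^{n-1}$. Changing one column changes the number of disclosed rows by at most one, so that number has variance $O(n)$ by the Efron–Stein inequality. The disclosed fraction therefore tends in probability to $1-e^{-\alpha/e}$.

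Fix $\pi>0$ below this limit, and take the first $\lfloor\pi n\rfloor$ distinct rows disclosed. The selection is independent of $X_{V_0}$, so these rows and the remaining ones form two independent samples. Apply (6) to the first sample, with $W=I$. Apply $\mathcal G$-regression to the second, whose Gram matrix is known by subtraction. A fixed inverse-variance average of the two estimators is regular, and its inverse asymptotic variance can be made arbitrarily close to
$$
\pi\sigma_{\rm raw}^{-2}+(1-\pi)\sigma_{\mathcal G}^{-2}.
$$
Let $\pi$ increase to $1-e^{-\alpha/e}$. ∎

The last result drops the assumption that the effect is identified from $\mathcal G$.

**Corollary 10.** Suppose that Assumption 2 holds and that all errors in $V_0$ are non-Gaussian. Then the coefficient matrix on $V_0$, and hence every total effect within $V_0$, can be estimated consistently from $T_n$. The estimator needs no knowledge of the edges within $V_0$ or of the error laws.

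**Proof.** Take a law on $\mathbb R^{V_0}$ with a nonsingular second moment matrix, and an ordering of $V_0$. Regress each variable linearly on its predecessors. Measure the dependence of the residuals by the distance, in $L^2$ of a standard Gaussian measure, between their joint characteristic function and the product of the marginal ones. This criterion vanishes exactly when the residuals are independent. Both the criterion and the regression coefficients are continuous for the quadratic Wasserstein distance.

By Theorem 7, the empirical law of the rows of $\tilde X$ converges in that distance, in probability, to the true law. At the true law, a causal ordering has criterion zero. So with probability tending to one, an ordering that minimizes the empirical criterion has independent population residuals.

A law of the form (1) with non-Gaussian errors admits only one acyclic coefficient matrix with independent errors (Comon, 1994; Shimizu et al., 2006). The regression coefficients for the selected ordering are therefore consistent. ∎

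For example, the models $A\to Y$ and $Y\to A$ can have the same population mean and covariance. If the errors are non-Gaussian and enough noise variables are appended, one sample mean and covariance tell them apart with probability tending to one.

## 7. Final remarks

**Must the unrelated variables be non-Gaussian?** Yes. If they are isolated and Gaussian, rotation invariance shows that the law of $T_n$ given $X_{V_0}$ depends only on the first two sample moments of $X_{V_0}$. They then add nothing, however many there are.

**Must they be symmetric?** Not when they are isolated and share one non-Gaussian law with a finite fourth moment. Differences of disjoint pairs are then symmetric, and they are non-Gaussian by Cramér's theorem. Their moments are functions of $T_n$, so Theorem 7 applies to them. We have not removed symmetry in general, nor the independence of $X_N$ and $X_{V_0}$.

**Is the reconstruction practical?** It optimizes over the orthogonal group, and we claim no fast algorithm. The computational lower bounds of Auddy and Yuan (2023) suggest that polynomial time may require $p$ of order $n^2$ for symmetric errors.

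**What happens between the thresholds?** Theorem 3 bounds $\sigma_{\rm mom}^2$ for $0<\alpha<\infty$ but does not give its value. The sharpness results concern efficiency. We have not proved that $p\gg n$ is necessary for Corollary 10.
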